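# A Short Proof of the $o(1/\varepsilon)$ Bound for Self-Verifying Bayesian Active Learning of VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Hanneke and Carbonell showed that, in noise-free learning of a VC class with a known prior over targets, a self-terminating active learner can reach expected error $\varepsilon$ with $o(1/\varepsilon)$ label requests. Their proof is a reduction to a difficult theorem on prior-independent active learning. We give a short direct proof, which uses only Sauer's lemma and the classical error bound for passive learning. The algorithm labels one random sample, and then a second sample from the region where the posterior is still uncertain. A counting argument shows that this region is small.

## 1 Introduction and Background

In *pool-based active learning*, a learner sees a large supply of unlabeled examples and pays only for the labels it chooses to request. The benchmark is *passive learning*, in which the labeled examples are drawn at random. For noise-free learning of a class of VC dimension $d$, a passive learner reaches expected error $\varepsilon$ with $d/\varepsilon$ labels [HLW94].

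Active learning improves on this order of growth for every fixed target in every VC class. Balcan, Hanneke and Vaughan [BHV10] proved this for a known data distribution, by decomposing the class into countably many easier subclasses and aggregating learners for them. Hanneke [Han09, Han12] removed the need to know the distribution; see [HKMV24] for later work on such rates. These learners are given a label budget, however, and in general they cannot tell how large a budget suffices. A *self-verifying* learner must decide for itself when to stop, and this can cost $\Omega(1/\varepsilon)$ labels even for intervals on the line [BHV10].

The situation changes when the target is drawn from a known prior. Passive learning may still need order $1/\varepsilon$ labels, while Query by Committee needs far fewer under a condition on its information gain [FSST97]. Yang, Hanneke and Carbonell [YHC11] proved that $o(1/\varepsilon)$ labels suffice for a self-verifying learner, for every VC class, data distribution and prior.

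Their proof, the only earlier one we know of, averages the guarantee of [Han09] over the prior. Most of the work is therefore in the cited theorem. Its algorithm infers labels by estimating the probabilities that random tuples are shattered, does so for each tuple size up to about $d$, and selects among the resulting classifiers. Its analysis follows the limits of these probabilities as the version space shrinks (see [Han12]). This suggests the following question.

*Can the prior be used to prove the improvement itself, and not only to decide when to stop?*

We show that it can. After the definitions in Section 2 and an illustration in Section 3, Section 4 proves the theorem of [YHC11] in three steps.

1. Finitely many classifiers, each allowed to abstain on a small region, account for most of the prior. Otherwise the number of labelings would grow exponentially.
2. Consequently, after $n$ random labels, the posterior uncertainty at most points is much smaller than $1/n$.
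3. Passive learning on the remaining points is cheap.

No shattering probabilities, aggregation of learners or earlier theorems on active learning are needed. Sections 5 and 6 discuss the roles of the data distribution and the prior.

Several ingredients have precedents. The first step is an almost-everywhere form of the theorem of Adams and Nobel [AN12] that separable VC classes have finite bracketing numbers. That theorem was extended by van Handel [vH13] and has been used in active learning by Hanneke and Yang [HY15]. The proofs in [AN12, vH13] also split cells repeatedly, using weak compactness in $L^2$ to split all of them at once. Here a maximal cover under the prior replaces compactness, and it is enough to split a fixed fraction of the cells. Requesting labels where a predictor abstains is an established design [CAL94, EW12, Han12, ZC14]. The use of dominated convergence in the second step parallels the treatment of intervals in [YHC11].

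## 2 Definitions and Preliminaries

The setting is that of [YHC11]. Let $\mathcal D$ be a distribution on an instance space $\mathcal X$. Let $\mathbb C$ be a set of classifiers $h:\mathcal X\to\{-1,+1\}$ of VC dimension $d<\infty$, and let $\pi$ be a prior on $\mathbb C$. As usual, $(h,x)\mapsto h(x)$ is taken to be jointly measurable, so that labels and error rates are random variables. The target $h^*\sim\pi$ is independent of the i.i.d. sequence $X_1,X_2,\ldots\sim\mathcal D$. The error rate of a classifier $g$ is $\mathrm{er}(g)=\mathcal D(g\ne h^*)$.

An active learning algorithm receives $(\varepsilon,\mathcal D,\pi)$, with $\varepsilon\in(0,1]$. It inspects the unlabeled sequence, requests labels $h^*(X_i)$ one at a time, and eventually returns a classifier $\hat h$. It is *correct* if $\mathbb E[\mathrm{er}(\hat h)]\le\varepsilon$ for all inputs. Its *expected sample complexity* $SC(\varepsilon,\mathcal D,\pi)$ is its expected number of requests. Both expectations are over the target and the data. Computation is not restricted.

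Given the first $n$ labeled examples $Z_n=((X_i,h^*(X_i)))_{i\le n}$, the *posterior* $\pi_n$ is $\pi$ conditioned on agreement with these labels. This event almost surely has positive prior probability. The *Bayes classifier* $b_n$ predicts the label that is more probable under $\pi_n$, with ties going to $+1$. Its posterior probability of a mistake at $x$ is the *uncertainty*
$$p_n(x)=\min_{y\in\{-1,+1\}}\pi_n(\{h:h(x)=y\}).$$

A *partial classifier* is a measurable function $f:\mathcal X\to\{-1,0,+1\}$, where $0$ means abstention. It makes a *mistake* at $x$ if $f(x)=-h^*(x)$. We say that $f$ *fits* $h$ if $\mathcal D(f=-h)=0$.

We use two classical facts.

**Fact A** [Sau72]. *The class $\mathbb C$ labels any $m$ points in at most $(m+1)^d$ ways.*

**Fact B** [HLW94, HKS94]. *For every data distribution, every prior on $\mathbb C$ and every $k\ge0$, we have $\mathbb E[\mathrm{er}(b_k)]\le d/(k+1)$.*

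Fact B is the passive bound on which the theorem improves. Its short standard proof is recalled in the appendix.

## 3 An Example: Intervals

This section is only an illustration and is not used in the proofs. Let $\mathcal D$ be uniform on $[0,1]$, and let $\mathbb C$ consist of the classifiers that are positive on an interval $[a,b]$. Cut $[0,1]$ into $M$ equal bins. For $i\le j$, let $f_{ij}$ abstain on bins $i$ and $j$, predict $+1$ on the bins strictly between them, and predict $-1$ elsewhere. Each $f_{ij}$ abstains with probability at most $2/M$, and every interval is fitted by one of them.

Now label $n$ random points and keep any $f_{ij}$ that makes no mistake on them. For a fixed target, each of the finitely many candidates either fits it or survives with exponentially small probability. By dominated convergence, the survivor has mistake probability $o(1/n)$ on average over any prior.

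So for any $c>0$ and all small $\varepsilon$, about $c/\varepsilon$ labels give expected error at most $\varepsilon/2$ outside two bins. By Fact B, about $4d/(M\varepsilon)$ further labels do the same inside them. Since $c$ and $1/M$ can be arbitrarily small, the total is $o(1/\varepsilon)$.

The only property of intervals used here is the existence of the finite family $\{f_{ij}\}$.

## 4 Main Result

We begin by showing that every VC class has such a family, apart from a set of targets of small prior probability.

**Lemma 1.** *For any VC class $\mathbb C$, any $\mathcal D$ and $\pi$, and any $\eta\in(0,1)$, there is a finite set $F$ of partial classifiers, each with $\mathcal D(f=0)\le\eta$, such that*
$$\mathbb P(\text{some } f\in F\text{ fits }h^*)\ge1-\eta .$$

*Proof.* Call $f$ *good* if $\mathcal D(f=0)\le\eta$. Among countable sets of good partial classifiers, choose $G$ to maximize the probability that some member fits $h^*$. The maximum is attained by the union of a maximizing sequence. Let $W$ be the set of $h\in\mathbb C$ fitted by no member of $G$. It suffices to show that $\pi(W)=0$, since a large enough finite subset of $G$ then serves as $F$. Suppose instead that $\pi(W)>0$.

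Say that $x$ *splits* a measurable set $A\subseteq W$ if both $\{h\in A:h(x)=+1\}$ and $\{h\in A:h(x)=-1\}$ have positive prior probability. For $\pi(A)>0$, let $f_A$ abstain at the points that split $A$, and elsewhere predict the label given by almost every $h\in A$. By Fubini's theorem, $f_A$ is measurable and fits almost every $h\in A$. The maximality of $G$ then implies that $f_A$ is not good. Thus
$$\mathcal D(\{x: x\text{ splits }A\})>\eta\qquad\text{whenever }A\subseteq W\text{ and }\pi(A)>0.\tag{1}$$

We now choose points $x_1,x_2,\ldots$ in turn. Partition $W$ according to the labels of $x_1,\ldots,x_m$, and let $N_m$ count the cells of positive prior probability, so that $N_0=1$. By (1), a random point splits more than $\eta N_m$ of these cells on average. Let $x_{m+1}$ be a point that splits at least $\eta N_m$ of them. Then $N_{m+1}\ge(1+\eta)N_m$. By Fact A,
$$(1+\eta)^m\le N_m\le(m+1)^d$$
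for all $m$, which is impossible. ∎

The theorem below is Theorem 1 of [YHC11]. As in their proof, the bound obtained holds for every run and not only in expectation.

**Theorem 1.** *For every VC class $\mathbb C$, some correct active learning algorithm satisfies*
$$SC(\varepsilon,\mathcal D,\pi)=o(1/\varepsilon)\qquad\text{as }\varepsilon\to0$$
*for every data distribution $\mathcal D$ and every prior $\pi$.*

Let $X\sim\mathcal D$ be a test point independent of everything else. Fact B says that the mean of $p_n(X)$ is $O(1/n)$. Active learning helps because the typical value of $p_n(X)$ is of smaller order.

**Lemma 2.** *For any VC class $\mathbb C$, any $\mathcal D$ and $\pi$, and any $c>0$,*
$$\lim_{n\to\infty}\mathbb P\big(p_n(X)>c/n\big)=0 .$$

*Proof.* Fix $\eta\in(0,1)$ and take $F$ from Lemma 1, listed in some order. Let $\hat f$ be the first member of $F$ that makes no mistake on $Z_n$, or $\hat f\equiv0$ if there is none. A member that fits $h^*$ almost surely makes no mistake on $Z_n$, so
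$$\mathbb P(\hat f(X)=0)\le2\eta .$$

Write $e_f=\mathcal D(f=-h^*)$. If $\hat f$ makes a mistake at $X$, then some $f\in F$ makes a mistake at $X$ and none on $Z_n$. Hence
$$n\,\mathbb P\big(\hat f(X)=-h^*(X)\big)\le\sum_{f\in F}\mathbb E\big[n\,e_f(1-e_f)^n\big]\longrightarrow0 .\tag{2}$$
The limit follows from dominated convergence: for each $t\in[0,1]$, the quantity $nt(1-t)^n$ is at most $1$ and tends to $0$.

Given $Z_n$ and $X$, either label is wrong with probability at least $p_n(X)$. Since $\hat f$ is determined by $Z_n$,
$$\mathbb P\big(\hat f(X)=-h^*(X)\big)\ \ge\ \frac cn\,\mathbb P\big(p_n(X)>c/n,\ \hat f(X)\ne0\big).$$
By (2), the probability on the right tends to $0$. Therefore $\limsup_n\mathbb P(p_n(X)>c/n)\le2\eta$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 1.* Given $\varepsilon$, define for each $n\ge0$
$$R_n=\{x:p_n(x)>\varepsilon/2\},\qquad u_n=\mathbb E[\mathcal D(R_n)],\qquad k_n=\lfloor 2d\,u_n/\varepsilon\rfloor .$$
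The numbers $u_n$ and $k_n$ depend only on $(\varepsilon,\mathcal D,\pi)$. Before requesting any label, the algorithm chooses $n$ to minimize the nonnegative integer $n+k_n$. It then proceeds as follows.

1. Request the labels of $X_1,\ldots,X_n$.
2. If $\mathcal D(R_n)>0$, request the labels of the next $k_n$ points of the sequence that fall in $R_n$.
3. Return the classifier $\hat h$ that equals $b_n$ outside $R_n$, and inside $R_n$ equals the Bayes classifier given all the requested labels.

*Correctness.* Condition on $Z_n$. The expected error outside $R_n$ is $\int_{\mathcal X\setminus R_n}p_n\,d\mathcal D\le\varepsilon/2$. If $\mathcal D(R_n)=0$, there is no other error. Otherwise Step 2 ends almost surely, and its points are i.i.d. from $\mathcal D(\cdot\mid R_n)$ and independent of the target, whose law is $\pi_n$. Fact B, applied to this distribution and this prior, bounds the expected error inside $R_n$ by $\mathcal D(R_n)\,d/(k_n+1)$. Averaging over $Z_n$ gives
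$$\mathbb E[\mathrm{er}(\hat h)]\le\frac\varepsilon2+\frac{d\,u_n}{k_n+1}\le\varepsilon .$$

*Number of requests.* The algorithm requests at most $n+k_n$ labels. Fix $c>0$ and compare $n$ with $n'=\lceil2c/\varepsilon\rceil$. Since $c/n'\le\varepsilon/2$, Lemma 2 gives
$$u_{n'}\le\mathbb P\big(p_{n'}(X)>c/n'\big)\longrightarrow0\qquad\text{as }\varepsilon\to0 .$$
By the choice of $n$,
$$\varepsilon\,(n+k_n)\le\varepsilon\,(n'+k_{n'})\le 2c+\varepsilon+2d\,u_{n'}\longrightarrow2c .$$
As $c$ was arbitrary, $n+k_n=o(1/\varepsilon)$. ∎

## 5 Dependence on $\mathcal D$ in the Learning Algorithm

Theorem 1 allows the algorithm to know $\mathcal D$. It is observed in [YHC11] that unlabeled data can replace this knowledge, and the same is true for the present algorithm.

Put $m=\lfloor2d/\varepsilon\rfloor$. Change Step 2 so that it requests the labels of those points among $X_{n+1},\ldots,X_{n+m}$ that fall in $R_n$. Given $Z_n$, their number $K$ is binomial with parameters $m$ and $r=\mathcal D(R_n)$. Applying Fact B conditionally on $K$ bounds the expected error inside $R_n$ by
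$$d\;\mathbb E\Big[\frac r{K+1}\,\Big|\,Z_n\Big]=d\,\frac{1-(1-r)^{m+1}}{m+1}\le\frac\varepsilon2 .$$
The modified steps do not use $\mathcal D$, are correct for every $n$, and request $n+mu_n$ labels in expectation. It remains to choose $n$. Only $n\le m$ need be considered, since $n=0$ costs at most $m$.

The quantity $\mathbb P(X_{n+1}\in R_n\mid X_1,\ldots,X_{n+1})$ lies in $[0,1]$ and has mean $u_n$. It is determined by $\pi$, $\varepsilon$ and the unlabeled points. Set aside $(m+1)^4$ blocks of $m+1$ unlabeled points, and let $\hat u_n$ be the average of this quantity over the blocks. Its standard deviation is at most $1/(2(m+1)^2)$, so
$$\mathbb E\Big[\max_{0\le n\le m}|\hat u_n-u_n|\Big]\le\frac1{2(m+1)} .$$

Choose $n\le m$ to minimize $n+m\hat u_n$, and run the modified steps on the rest of the sequence. The choice is independent of the target and of the remaining data, so the algorithm is correct. Its expected number of requests is at most
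$$\min_{n\ge0}(n+mu_n)+1\ \le\ \min_{n\ge0}(n+k_n)+2\ =\ o(1/\varepsilon).$$

## 6 Dependence on $\pi$ in the Sample Complexity

The proof gives no rate at which $\varepsilon\cdot SC(\varepsilon,\mathcal D,\pi)$ tends to zero, and no rate valid for all priors exists. Already for intervals under the uniform distribution, no single function $s(\varepsilon)=o(1/\varepsilon)$ bounds the achievable sample complexity up to prior-dependent constants [YHC11, Section 6].

Two steps above are not quantitative: the passage from $G$ to a finite subset in Lemma 1, and the limit (2). For intervals, the family of Section 3 serves for all priors at once. In that case the dependence on $\pi$ enters only through (2), where it reflects the prior probability that some $e_f$ is positive but very small.

## Appendix: The Passive Bound

We recall the proof of Fact B, following [HLW94, HKS94].

For $T\subseteq\{-1,+1\}^m$, let $e(T)$ count its *edges*, the unordered pairs in $T$ that differ in exactly one coordinate. We claim that $e(T)\le d|T|$ if $T$ has VC dimension at most $d$. The case $m=0$ is trivial. For $m\ge1$, let $T'$ be the projection of $T$ onto the first $m-1$ coordinates, and let $T''\subseteq T'$ consist of the vectors with both extensions in $T$. Then $|T|=|T'|+|T''|$, and $T''$ is empty or has VC dimension at most $d-1$. There are $|T''|$ edges in the last direction. Every other edge projects to an edge of $T'$, which has two preimages only if it is an edge of $T''$. By induction,
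$$e(T)\le e(T')+e(T'')+|T''|\le d|T'|+d|T''|=d|T| .$$

Now fix $m=k+1$ points, and let $w(v)$ be the prior probability of the labeling $v$. The Bayes prediction of the $i$th label from the other $k$ is wrong with probability $\sum\min(w(v),w(v'))$, summed over the edges $\{v,v'\}$ of the cube in direction $i$. The total over all $i$ is
$$\int_0^1e(\{v:w(v)>t\})\,dt\le d\int_0^1|\{v:w(v)>t\}|\,dt=d .$$
For i.i.d. points, each of the $k+1$ mistake probabilities has expectation $\mathbb E[\mathrm{er}(b_k)]$. Fact B follows.

## References

[AN12] T. M. Adams and A. B. Nobel. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli*, 18(4):1310–1319, 2012. arXiv:1010.4515.

[BHV10] M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80:111–139, 2010.

[CAL94] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15:201–221, 1994.

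[EW12] R. El-Yaniv and Y. Wiener. Active learning via perfect selective classification. *Journal of Machine Learning Research*, 13:255–279, 2012.

[FSST97] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28:133–168, 1997.

[Han09] S. Hanneke. *Theoretical Foundations of Active Learning*. PhD thesis, Carnegie Mellon University, 2009.

[Han12] S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13:1469–1587, 2012.

[HKMV24] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. In *Advances in Neural Information Processing Systems*, 2024.

[HKS94] D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

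[HLW94] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[vH13] R. van Handel. The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*, 155:911–934, 2013. arXiv:1009.4434.

[YHC11] L. Yang, S. Hanneke, and J. Carbonell. The sample complexity of self-verifying Bayesian active learning. In *Proceedings of the 14th International Conference on Artificial Intelligence and Statistics*, PMLR 15:816–822, 2011.

[ZC14] C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. In *Advances in Neural Information Processing Systems*, 2014.
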